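\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corol}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\sv}{\mathsf{v}}

\title{\bf Bandwidth limits for the local eigenvalue test of covariance matrices with heavy tails in ultra-high dimension}
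\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding, Hu and Wang compare two covariance matrices of dimension $p\asymp n^\alpha$, $\alpha>1$, through the sample eigenvalues in a window of width $\eta_0$, assuming that all moments are finite. We study how far this assumption can be relaxed on a family of examples: identity covariance and i.i.d.\ symmetric entries with a density of bounded variation and a power tail of index $\beta\in(2,4)$, such as Student's $t$. For $\alpha\ge2.15$ and $\eta_0=n^{-\theta}$, $0<\theta\le1/2$, their null central limit theorem holds when $\beta$ is above
\[
\max\Big\{4-\frac{16\theta}{1+\alpha},\ \frac{4\alpha}{\alpha+4\theta}\Big\}
\]
and fails when $\beta$ is below it. For every $\alpha>1$, no moment condition of order less than four suffices for their whole range of bandwidths. On the other hand, a suitably narrow window is valid whenever $\beta>4\alpha/(\alpha+2)$, even if the limiting spectrum is a stable law. For $\alpha\ge2.15$ and $\beta>4\alpha/(\alpha+1)$, the detection boundary of the correctly sized statistic for a change of scale is $(np)^{-\beta/8}$, compared with nearly $(np)^{-1/2}$ for light tails.
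\end{abstract}

\section{Introduction}

Suppose that two independent samples in $\mathbb R^p$ have population covariance matrices $\Sigma_1$ and $\Sigma_2$, and that we wish to test
\begin{equation}\label{null}
\mathbf H_0:\Sigma_1=\Sigma_2 .
\end{equation}
In gene expression studies, $p$ can be as large as the square or the cube of the sample sizes. For this regime, Ding, Hu and Wang \cite{DHW} draw subsamples of a common size $n$ and compare only those sample eigenvalues that fall in a window of width $\eta_0$. Their statistic has the same Gaussian null limit for all bandwidths $n^{-1+\tau}\le\eta_0\le n^{-\tau}$, and its power improves as $\eta_0$ grows.

Their theory assumes that the entries have moments of all orders, and \cite[Remark 3.1]{DHW} suggests that this can be weakened. Since the limit does not even involve the fourth moment, one might hope that little more than a finite variance is needed. In this paper we show that this is false, and we determine how the bandwidth has to shrink as moments are lost. We work in the regime
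\begin{equation}\label{dim}
p/n^{\alpha}\ \text{converges to a positive constant},\qquad \alpha>1 .
\end{equation}

\subsection{Some related results}

When $p/n\to\infty$ and the fourth moment is finite, the normalized sample eigenvalues follow the semicircle law \cite{BY}. Central limit theorems (CLTs) for linear spectral statistics in this regime are proved in \cite{QLY} on the global scale and in \cite{DW,DHW} on local scales. For Wigner matrices and for $p\asymp n$, local CLTs can be found in \cite{HK,LSX}. All of these results use at least four moments.

For Wigner matrices with tail index $\beta\in(2,4)$, Benaych-Georges and Maltsev \cite{BM} showed that global statistics fluctuate on the scale $n^{1-\beta/4}$. Aggarwal \cite{Agg} proved a local law and bulk universality under $2+\varepsilon$ moments. Neither work treats fluctuations on the intermediate scales where the test operates. For heavy-tailed sample covariance matrices, the diagonal is known to determine the largest eigenvalues \cite{HM}.

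The closest work is that of Duits and Johansson \cite{DJ}. They considered an i.i.d.\ diagonal matrix plus a small independent GUE matrix, a version of the Rosenzweig--Porter model \cite{RP}. They found the scale above which the diagonal dominates a local statistic, and showed that it depends on the first nonvanishing moment of the test function. When $4\alpha/(\alpha+2)<\beta<4\alpha/(\alpha+1)$, our critical bandwidth agrees with the one suggested by their Theorem 2.6. Their proof uses the determinantal structure of the complex Gaussian model. Our matrix is real, and its off-diagonal entries are heavy-tailed and depend on each other and on the diagonal.

\subsection{An overview of our results}

Heavy tails act mainly through the squared lengths of the observations, which form the diagonal of the Gram matrix. We show that the local statistic splits into two parts. One has the universal Gaussian limit of \cite{DHW}. The other is a sum of independent functions of the lengths, with variance of order $(\eta_0/\eta_*)^4$ near
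\begin{equation}\label{etastar}
\eta_*:=\kappa^{-1/4},\qquad \kappa:=\max\{(np)^{1-\beta/4},\ p^{4/\beta-1}\}.
\end{equation}
The resulting CLT, Theorem \ref{thm1}, is our main result. It requires $\beta>4\alpha/(\alpha+2)$ and a technical condition, which is automatic if $\alpha\ge2.15$, if $\beta\ge2+2/\alpha$, or if the window is narrow enough. The limits on size and power are deduced from it. Heavier tails are covered by a short perturbation argument.

The proof derives a differential equation for the characteristic function by removing one observation, in the spirit of Shcherbina \cite{Shch}. The difficulty is that the diagonal part of the quadratic form in Schur's formula has infinite variance. We keep the length of the observation out of the expansion and control what remains by exchangeability, together with an estimate of fractional order on the left singular vectors (Lemma \ref{lem_row}). The required local law is proved by a moment argument modeled on Chatterjee's approach to concentration \cite{Cha}.

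\subsection{Organization of the paper}

Section \ref{sec2} describes the statistic and the examples. Section \ref{sec3} states the results on size and power, and Section \ref{sec4} discusses what remains open. The proofs of the theorems are in Section \ref{secA}.

\section{The test statistic and the examples}\label{sec2}

Let $X$, $Y$ and $\widetilde X$ be independent $p\times n$ matrices, representing the three split data sets of \cite{DHW}. Except in Section \ref{secpower}, we take $\Sigma_1=\Sigma_2=I$, so that (\ref{null}) holds.

\begin{assumption}\label{ass}
The dimensions satisfy (\ref{dim}). All entries are independent copies of a fixed symmetric random variable $\xi$ with $\E\xi^2=1$. Its density has bounded variation, and $x^\beta\,\PP(|\xi|>x)$ converges to a positive constant as $x\to\infty$, where $2<\beta<4$.
\end{assumption}

The standardized Student distribution with $\beta$ degrees of freedom is an example. As in the theoretical part of \cite{DHW}, we use the uncentered matrices
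\[
Q_x=\frac{X^\top X}{\sqrt{pn}},\qquad Q_y=\frac{Y^\top \Sigma_2Y}{\sqrt{pn}},\qquad Q_z=\frac{\widetilde X^\top \widetilde X}{\sqrt{pn}} .
\]
Let $\gamma$ be the median eigenvalue of $Q_z$ and let $f(x)=x\mathcal K(x)$, where $\mathcal K$ is the mollifier of \cite{DHW}. We use only that $\mathcal K$ is even, nonnegative, nonzero and supported in $[-2,2]$, and that $\mathcal K'$ is Lipschitz. For a deterministic bandwidth $\eta_0$, the statistic is
\[
\TT=\TT_x-\TT_y,\qquad \TT_x=\Tr f\Big(\frac{Q_x-\gamma}{\eta_0}\Big),\qquad \TT_y=\Tr f\Big(\frac{Q_y-\gamma}{\eta_0}\Big).
\]
Under light tails, \cite[Corollary 3.1]{DHW} states that
\begin{equation}\label{clt}
\TT\Rightarrow\mathcal N(0,2\sv),\qquad \sv=\frac1{2\pi^2}\iint\Big(\frac{f(x_1)-f(x_2)}{x_1-x_2}\Big)^2\dd x_1\dd x_2 .
\end{equation}
(The formula for $\sv$ is printed there with $\mathcal K$ in place of $f$. We derive the version above.) At nominal level $\alpha_0\in(0,1)$, the test rejects when $|\TT|>z_{1-\alpha_0/2}\sqrt{2\sv}$.

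The diagonal entries of $Q_x$ fluctuate on the scale $s$, and the bulk of its spectrum has width of order $L$, where
\[
s:=\frac{p^{2/\beta}}{\sqrt{pn}},\qquad L:=\max\{1,s\}.
\]
In this notation $\kappa=n\max\{s^{\beta/2},s^2\}$. We also set
\[
\beta_0:=\frac{4\alpha}{\alpha+2},\qquad \beta_1:=\frac{4\alpha}{\alpha+1}.
\]
Then $s\to0$ exactly when $\beta>\beta_1$, and $L\le n^{1/2-c}$ for some $c>0$ exactly when $\beta>\beta_0$. The natural range of bandwidths is
\begin{equation}\label{range}
n^{-1+\tau}L\le\eta_0\le n^{-\tau}\quad\text{for some fixed }\tau>0 .
\end{equation}
For $L=1$ this is the range in \cite{DHW}. In general, the lower bound says that the window is polynomially wider than the eigenvalue spacing $L/n$.

\section{Theoretical limits}\label{sec3}

For positive random quantities, $\asymp$ means that their ratio and its reciprocal are bounded in probability.

\subsection{Asymptotic distributions of the statistics}

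\begin{theorem}\label{thm1}
Suppose that Assumption \ref{ass} holds, $\beta>\beta_0$, and $\eta_0$ satisfies (\ref{range}). Suppose also that
\begin{equation}\label{cond}
\min\Big\{\frac{n\eta_0}{L},\frac n{L^2}\Big\}\le n^{-\tau}p^{\beta/2-1}\Big(1+\frac{\kappa\eta_0^4}{(1+L\eta_0)^3}\Big)^{1/2}.
\end{equation}
Then there are functions $V_n=V_n(\gamma)$ such that
\[
\frac{\TT}{\sqrt{2(\sv+V_n)}}\Rightarrow\mathcal N(0,1),\qquad V_n\asymp\frac{\kappa\eta_0^4}{(1+L\eta_0)^3}.
\]
\end{theorem}
\begin{proof}
See Section \ref{pf1}.
\end{proof}

The condition (\ref{cond}) can be dropped whenever
\begin{equation}\label{star}
n\eta_*/L\le n^{-c}p^{\beta/2-1}\quad\text{for some }c>0 .
\end{equation}

\begin{corol}\label{cor1}
Suppose that Assumption \ref{ass} holds and $\beta>\beta_0$. Then (\ref{star}) holds if $\alpha\ge2.15$ or if $\beta\ge2+2/\alpha$. Under (\ref{star}), the following is true for every bandwidth satisfying (\ref{range}).
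\begin{enumerate}
\item[(i)] The limit (\ref{clt}) holds if and only if the size tends to $\alpha_0$, and this happens if and only if $\eta_0/\eta_*\to0$.
\item[(ii)] The size tends to one if and only if $\eta_0/\eta_*\to\infty$.
\end{enumerate}
\end{corol}
\begin{proof}
If $\beta\ge2+2/\alpha$, then $p^{\beta/2-1}\ge cn$, which gives (\ref{star}). In all cases $\kappa\ge ns^2$ and $L\ge s$, so $n\eta_*/L\le(n^2p^{1-4/\beta})^{3/4}$. Thus (\ref{star}) also follows from
\[
\frac3{2\alpha}<\frac\beta2+\frac3\beta-\frac74 .
\]
The right side is at least $\sqrt6-7/4>0.699$, so $\alpha\ge2.15$ suffices.

Since $\beta>\beta_0$, we have $L\eta_*\to0$. After decreasing $\tau$, (\ref{star}) gives (\ref{cond}) for $\eta_0\le\eta_*$. The left side of (\ref{cond}) divided by $\sqrt\kappa\,\eta_0^2(1+L\eta_0)^{-3/2}$ has order $n(1+L\eta_0)^{1/2}/(L\sqrt\kappa\,\eta_0)$, which decreases in $\eta_0$. Hence (\ref{cond}) holds for $\eta_0\ge\eta_*$ as well. Finally, $V_n$ tends to $0$ or $\infty$ exactly when $\eta_0/\eta_*$ does.
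\end{proof}

For example, take $p=n^3$ and Student entries with three degrees of freedom. Within (\ref{range}), the test is valid exactly when $\eta_0=\mathrm o(n^{-1/4})$.

For heavier tails, the off-diagonal entries are a small perturbation, as in the Poisson regime of the Rosenzweig--Porter model \cite{vSW}. We record what this means for the test.

\begin{theorem}\label{thm2}
Suppose that Assumption \ref{ass} holds, $\beta\le\beta_0$ and $\eta_0=\mathrm o(L)$. If $n\eta_0/L\ge n^\tau$ for some $\tau>0$, then the size tends to one. If $\beta<\beta_0$, then (\ref{clt}) fails for every bandwidth $\eta_0=\mathrm o(L)$.
\end{theorem}
\begin{proof}
See Section \ref{pf2}.
\end{proof}

\begin{corol}\label{cor2}
Consider the models of Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] For every $\alpha>1$ and $b<4$, there are a law with $\E|\xi|^b<\infty$ and a bandwidth $n^{-\theta}$, $0<\theta<1$, for which the size tends to one.
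\item[(ii)] For every $\alpha>1$ and $\beta>\beta_0$, the limit (\ref{clt}) holds for $\eta_0=n^{-1+\tau}L$ if $\tau>0$ is small enough.
\item[(iii)] Let $\alpha\ge2.15$ and $\eta_0=n^{-\theta}$ with $0<\theta\le1/2$. Then (\ref{clt}) holds if $\beta>\beta_*$ and fails if $\beta<\beta_*$, where
\[
\beta_*=\max\Big\{4-\frac{16\theta}{1+\alpha},\ \frac{4\alpha}{\alpha+4\theta}\Big\}.
\]
\end{enumerate}
\end{corol}
\begin{proof}
For (i), apply Corollary \ref{cor1} with $\max\{b,\beta_1,2+2/\alpha\}<\beta<4$ and small $\theta$. For (ii), we have $n\eta_*/L\ge(n/L^2)^{3/4}\ge n^c$, so (\ref{cond}) holds and $V_n\to0$ for small $\tau$. For (iii), $\beta>\beta_*$ is equivalent to $\eta_0/\eta_*\to0$. Moreover $\beta_*\ge\beta_0$, with equality at $\theta=1/2$. If $\beta>\beta_0$, then (\ref{range}) holds and Corollary \ref{cor1} applies. The remaining cases follow from Theorem \ref{thm2}.
\end{proof}

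\begin{remark}
Two comments are in order. First, for $\beta_0<\beta<\beta_1$ the limiting spectral distribution is a stable law (see Lemma \ref{lem_local}). The semicircle approximation behind \cite{DHW} is then false, yet their null limit survives in narrow windows with the same variance. Second, subtracting sample means is a rank one perturbation, which changes $\TT$ by $\mathrm O(1)$ for a given $\gamma$. The conclusions that the size tends to one therefore also hold for centered sample covariance matrices.
\end{remark}

\subsection{Power analysis}\label{secpower}

Consider $\Sigma_1=I$ and $\Sigma_2=(1+\rho)I$. For light tails, \cite[Theorem 3.2]{DHW} gives consistency when $|\rho|\eta_0^2\sqrt{np}\to\infty$, so wide windows come close to the rate $(np)^{-1/2}$. For heavy tails the exponent changes.

\begin{theorem}\label{thm3}
Suppose that Assumption \ref{ass} and (\ref{star}) hold, $\beta>\beta_1$, and $\rho=\mathrm o(\sqrt{n/p})$. Let $\eta_0$ satisfy (\ref{range}) and give asymptotic size $\alpha_0$. Then the power tends to $\alpha_0$ if $|\rho|\eta_0^2\sqrt{np}\to0$, and to one if $|\rho|\eta_0^2\sqrt{np}\to\infty$.

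Consequently, if $\rho=\mathrm O((np)^{-\beta/8})$, the power tends to $\alpha_0$ for every such bandwidth. If $|\rho|(np)^{\beta/8}\to\infty$, it tends to one for some such bandwidth.
\end{theorem}
\begin{proof}
See Section \ref{pf3}.
\end{proof}

\section{Discussions}\label{sec4}

Local statistics remove the fourth moment from the null distribution, but the tails still determine how local they have to be. Our negative results limit any extension of \cite{DHW} whose assumptions include these examples. Our positive results show that the limits are attained in the examples, and we do not claim them for general covariance matrices or asymmetric entries.

Some cases remain open. When $1<\alpha<2.15$ and (\ref{star}) fails, we prove that narrow windows are valid but do not locate the critical bandwidth. We expect it to be $\eta_*$ there too. We have also restricted attention to one data split and deterministic bandwidths, which is the setting of Theorems 3.1 and 3.2 of \cite{DHW}. It would be useful to have a data-driven bandwidth that stays below $\eta_*$ without knowledge of $\beta$.

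\appendix
\section{Technical proof}\label{secA}

The constants $C,c>0$ may change from line to line. An event holds \emph{with high probability} if its complement has probability $\mathrm O(n^{-D})$ for every $D$. The variables whose expectations we estimate have polynomially bounded moments of slightly higher order. By H\"older's inequality, such complements are negligible, and we omit them from expectations. We write $|M|=(M^*M)^{1/2}$ and $\|M\|_1=\Tr|M|$.

\subsection{Preliminary results}

Let $\bx_i=(x_{ki})_k$ be the columns of $X$, and put
\[
\epsilon=\sqrt{n/p},\qquad H=Q_x-\epsilon^{-1}I,\qquad v_i=H_{ii},\qquad a_i=\|\bx_i\|^2/p=1+\epsilon v_i .
\]
Note that $\epsilon L\le n^{-c}$ and $I+\epsilon H=X^\top X/p$. We drop the index $i$ when it is immaterial.

The variable $v/s$ converges to a stable law of index $\beta/2\in(1,2)$, whose density is everywhere positive. Let $\varphi$ be the characteristic function of $\xi^2-1$. Near zero, $1-|\varphi(t)|\asymp|1-\varphi(t)|\asymp|t|^{\beta/2}$. Van der Corput's lemma gives $|\varphi(t)|\le C|t|^{-1/2}$, and $|\varphi(t)|<1$ for $t\ne0$. Hence $\varphi(tp^{-2/\beta})^p$ converges in $L^1(|t|^j\dd t)$ for each $j$. By Fourier inversion, the density of $v/s$ and its Stieltjes transform on the closed upper half-plane converge uniformly, together with each derivative. The same is true if two of the $p$ summands are omitted.

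Let $t_\infty=\lim L^{-2}$, and let $F$ be the Stieltjes transform of the limit law of $v/L$. Let $\varrho$ be the free convolution of that law with the semicircle law of variance $t_\infty$. Its Stieltjes transform satisfies
\[
m_\varrho(\zeta)=F(\zeta+t_\infty m_\varrho(\zeta)).
\]
Thus $\varrho$ is the semicircle law if $\beta>\beta_1$ and the stable law if $\beta<\beta_1$. For $\beta=\beta_1$ we use a result of Biane \cite{Bia}: the free convolution of a positive continuous density with a semicircle law has a Stieltjes transform that extends continuously to $\mathbb R$, with positive imaginary part. In each case $\varrho$ has a unique median $E_0$, and $\im m_\varrho(E_0)>0$.

For $z=u+\ii y$ define
\[
G=(H-z)^{-1},\qquad B=\frac{XGX^\top}{pn},\qquad \mu=\Tr B,\qquad w=y+\frac1L,\qquad N=\frac{ny}L .
\]
A superscript $(i)$ or $(J)$ means that the indicated columns are deleted, with the normalizations unchanged. If $\lambda_j$ are the eigenvalues of $H$, the nonzero eigenvalues of the normal matrix $B$ are
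\[
\frac{1+\epsilon\lambda_j}{n(\lambda_j-z)}=\frac1n\Big(\epsilon+\frac{1+\epsilon z}{\lambda_j-z}\Big).
\]
For $|z|\le CL$ it follows that $\im B\ge0$, $\|B\|\le C/(ny)$ and $\|B\|_1\le\epsilon+C\|G\|_1/n$. By interlacing, deleting a column of $X$ or setting a row to zero changes $\mu$, $\|B\|_1$ and $\|G\|_1/n$ by at most $C/(ny)$. We also have
\begin{gather}
n\Tr B(z)B(z')=\epsilon\mu(z)+(1+\epsilon z')\frac{\mu(z)-\mu(z')}{z-z'},\label{BB}\\
|G(z)|\le C\sum_{l\ge0}\im G(u+\ii2^ly).\label{dyadic}
\end{gather}
Schur's formula reads
\begin{equation}\label{schur}
1/G_{ii}=v_i-z-\bx_i^\top B^{(i)}\bx_i=v_i-z-a_i\mu^{(i)}-Z_i-R_i,
\end{equation}
where
\[
Z_i=\sum_{k\ne l}x_{ki}x_{li}B^{(i)}_{kl},\qquad R_i=\sum_kx_{ki}^2\big(B^{(i)}_{kk}-\mu^{(i)}/p\big).
\]
This leads to the definitions
\[
g(z,\nu)=\frac1{v-z-a\nu},\qquad \mathcal F(z,\nu)=\epsilon+(1+\epsilon z)\E g(z,\nu),
\]
where $\nu$ is treated as a constant in the expectation. With
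\begin{equation}\label{omega}
\omega=\frac{z+\nu}{1-\epsilon\nu}=z+\nu\,\frac{1+\epsilon z}{1-\epsilon\nu},
\end{equation}
we have $g=[(1-\epsilon\nu)(v-\omega)]^{-1}$ and $\mathcal F=\epsilon+(1+\epsilon\omega)\E(v-\omega)^{-1}$.

\begin{lemma}\label{lem_det}
There are $c_*,c_1,A>0$ such that, for large $n$, the equation $\nu=\mathcal F(z,\nu)$ has an analytic solution $\mu_*(z)$ on $\mathbf D=\{|u/L-E_0|\le c_1,\ 0\le y\le AL\}$ with the following properties.
\begin{enumerate}
\item[(i)] $L\mu_*(L\zeta)\to m_\varrho(\zeta)$ uniformly, together with each derivative.
\item[(ii)] If $|\nu-\mu_*|\le2c_*/L$, then $|\partial_\nu\mathcal F|\le C$, $|\nu-\mathcal F|\ge c|\nu-\mu_*|$ and $|g|\le C/(|v-u|+w)$. If also $y\le L$, then $\im\nu\ge c/L$.
\item[(iii)] If $y=AL$, then $|\mu-\mu_*|\le c_*/(4L)$ for every $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $c_1$, we have $|1-t_\infty F'(\zeta+t_\infty m_\varrho)|\ge c$ on the half-strip $|\operatorname{Re}\zeta-E_0|\le c_1$, $\im\zeta\ge0$. This is trivial for $t_\infty=0$, and in the semicircle case the quantity is $|1-m_\varrho^2|$. For $\beta=\beta_1$, the imaginary part of the equation for $m_\varrho$ shows that $t_\infty|x-\zeta-t_\infty m_\varrho|^{-2}$ has integral at most one under the limit law of $v/L$. The strict triangle inequality then gives $t_\infty|F'|<1$. This is uniform by continuity and decay at infinity.

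Choose $c_*$ small, independently of $A$. On the disc $|\hat\nu-m_\varrho(\zeta)|\le3c_*$, the map $\hat\nu\mapsto\hat\nu-F(\zeta+t_\infty\hat\nu)$ is then uniformly bi-Lipschitz, and $\im\hat\nu\ge c$ if $\im\zeta\le1$. Put $z=L\zeta$ and $\nu=\hat\nu/L$. By (\ref{omega}), $\omega=z+\nu(1+\mathrm o(1))$ on $\mathbf D$. Hence $\im\omega\asymp w$, which gives the bound on $g$. It also follows that $L\mathcal F(L\zeta,\hat\nu/L)\to F(\zeta+t_\infty\hat\nu)$ with all derivatives. Rouch\'e's theorem and implicit differentiation yield (i) and (ii). At $y=AL$, both $L|\mu|$ and $L|\mu_*|$ are at most $1/A+\mathrm o(1)$, so (iii) holds for large $A$.
\end{proof}

Until Section \ref{pf2} we assume $\beta>\beta_0$. Fix $q\in(1,\beta/2)$ and a small $\tau_0>0$. Set $y_0=n^{-1+\tau_0}L$ and $\mathbf D_0=\mathbf D\cap\{y\ge y_0\}$, so that $N\ge n^{\tau_0}$ on $\mathbf D_0$. We use the weight
\[
d_i=(|v_i-u|+w)^{-1}+L^{-1}\le C/w .
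\]
For $\nu$ as in Lemma \ref{lem_det}(ii), $|g|\le Cd$ and $|(a-1)g|\le C\epsilon Ld$. Moreover, for $b>1$,
\begin{equation}\label{dmom}
\E[d_i^b\mid x_{ki},x_{li}]\le C_bw^{1-b}/L,\qquad \E d_i\le C\log n/L .
\end{equation}
Indeed, if $L=s$, the conditional density of $v_i$ is at most $C/L$. If $L=1$, then $w\asymp1$.

We call $B$, or one of its minors, \emph{regular} if $|\Tr B-\mu_*|\le2c_*/L$ and $\|B\|_1\le3\log^2n/L$. Let $\E_i$ and $\PP_i$ refer to the randomness of $\bx_i$ alone.

\begin{lemma}\label{lem_col}
We have $\E_i[Z_i\mid v_i]=\E_i[R_i\mid v_i]=0$. If $z\in\mathbf D_0$ and $B^{(i)}$ is regular, then for fixed $b>1$,
\[
\E_i d_i^b|Z_i|^{2q}\le\frac{Cw^{1-b}}L(nLy)^{-q},\qquad
\E_i d_i^b|R_i|^q\le\frac{Cw^{1-b}}L\sum_k|B^{(i)}_{kk}|^q,
\]
and $\PP_i(|G_{ii}|>C/w)\le Ce^{-cN}$.
\end{lemma}
\begin{proof}
We drop the index $i$. The conditional means vanish by symmetry and exchangeability. By (\ref{BB}), $\|B\|_{\rm HS}^2\le C/(nLy)$. The weight does not depend on the signs of the entries. Hypercontractivity for the signs and Jensen's inequality give
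\[
\E d^b|Z|^{2q}\le C\,\E d^b\Big(\sum_{k\ne l}x_k^2x_l^2|B_{kl}|^2\Big)^q\le C\|B\|_{\rm HS}^{2q}\,\E d^b|x_1x_2|^{2q}.
\]
Now apply (\ref{dmom}).

Let $\pi$ be a uniform permutation and $c_{\rm av}=p^{-1}\sum_kc_k$. For deterministic vectors $(c_k)$ and $(e_k)$,
\[
\E\Big|\sum_k(c_k-c_{\rm av})e_{\pi(k)}\Big|^q\le C\sum_k|c_k|^q\cdot\frac1p\sum_k|e_k|^q .
\]
For $q=1$ this is the triangle inequality, and for $q=2$ it is the variance formula for permutation sums. Bilinear Riesz--Thorin interpolation gives the other cases. Apply it conditionally on the unordered values of $(x_k^2)$, which determine $d$. The bound on $R$ follows from (\ref{dmom}).

The last claim is trivial for $y\ge1/L$. Otherwise, $P=\im B$ satisfies $\Tr P\ge c/L$ and $\Tr P/\|P\|\ge cN$. By (\ref{schur}), it suffices to bound $\bx^\top P\bx$ below by $c\Tr P$. Choose $0<c_2<c_3$ with $\PP(c_2\le|\xi|\le c_3)=1/2$, and let $\mathcal I$ be the set of coordinates in this range. By Bernstein's inequality, $\sum_{k\in\mathcal I}P_{kk}\ge\Tr P/4$ outside an event of probability $e^{-cN}$. As a function of the signs in $\mathcal I$, the norm $\|P^{1/2}\bx\|$ is convex and $c_3\|P\|^{1/2}$-Lipschitz, with mean square at least $c_2^2\Tr P/4$. Talagrand's concentration inequality completes the proof.
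\end{proof}

Weighted moments of lower order follow from H\"older's inequality and (\ref{dmom}).

\subsection{A local law and an estimate for the rows}

\begin{lemma}\label{lem_local}
With high probability, for all $z\in\mathbf D_0$,
\[
|\mu-\mu_*|\le n^{-c}/L,\qquad \|B\|_1+\|G\|_1/n\le C\log n/L .
\]
In particular, the spectral distribution of $H/L$ converges to $\varrho$, and $(\gamma-\epsilon^{-1})/L\to E_0$, in probability.
\end{lemma}
\begin{proof}
Suppose first that $B^{(1)}$ is regular. Put $g=g(z,\mu^{(1)})$ and $t=g(Z_1+R_1)$, so that $G_{11}=g/(1-t)$. On the event $|G_{11}|\le C/w$, we distinguish $|t|\le1/2$ from $|t|>1/2$ to obtain
\[
|G_{11}-g-gt|\le C|t|^q/w,\qquad |G_{11}|\le2|g|+C|t|^q/w .
\]
Since $\sum_k|B_{kk}|^q\le\|B\|^{q-1}\|B\|_1$ and $Lw\ge1$, Lemma \ref{lem_col} gives $(L/w)\E_1|t|^q\le C(N^{-q/2}+N^{1-q}\log^2n)$. As $\E_1gt=0$, we conclude that
\begin{equation}\label{onecol}
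L|\E_1(G_{11}-g)|\le n^{-c},\qquad L\,\E_1|G_{11}|\le C\log n .
\end{equation}

Let $\chi_0$ be a Lipschitz cutoff equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Define
\[
\chi=\chi_0\Big(\frac{L|\mu-\mu_*|}{c_*}\Big)\chi_0\Big(\frac{L\|B\|_1}{2\log^2n}\Big),\qquad W=\chi L(\mu-\mathcal F(z,\mu)).
\]
Both are bounded, and both change by at most $C/N$ when a column is deleted. If $\chi$ or $\chi^{(1)}$ is nonzero, then $B^{(1)}$ is regular. Write $\mathfrak g(\nu)=\E g(z,\nu)$. By exchangeability of the columns,
\[
\E|W|^{2k}=(1+\epsilon z)L\,\E\big[(G_{11}-\mathfrak g(\mu))\,\chi\overline W|W|^{2k-2}\big].
\]
Replace $\mu,\chi,W$ on the right by $\mu^{(1)},\chi^{(1)},W^{(1)}$ and take $\E_1$. The second bound in (\ref{onecol}) controls the replacement error, and the first controls the remaining term. We get
\[
\E|W|^{2k}\le C_kn^{-c}\,\E(|W|+N^{-1})^{2k-2}.
\]
Hence $\E|W|^{2k}\le C_kn^{-c'k}$ for every $k$, with $c'$ independent of $k$. The Lipschitz constant of $W$ in $z$ is polynomially bounded. A union bound over a grid therefore shows that $\sup_{\mathbf D_0}|W|\le n^{-c}$ with high probability.

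On this event, decrease $y$ from $AL$, where Lemma \ref{lem_det}(iii) applies. As long as $L|\mu-\mu_*|\le c_*/2$ at all heights visited, (\ref{dyadic}) gives the stated bounds on the trace norms, so $\chi=1$. Lemma \ref{lem_det}(ii) then gives $L|\mu-\mu_*|\le Cn^{-c}$. By continuity, this persists down to $y_0$.
\end{proof}

The bound on $\sum_k|B_{kk}|^q$ used above is too weak for the CLT. The next lemma shows that the diagonal of $B$ is spread evenly over its $p$ entries.

\begin{lemma}\label{lem_row}
For $z\in\mathbf D_0$, we have $\sum_k\E|LB_{kk}|^q\le\varpi:=p^{1-q}\log^Cn$. The same bound holds for $B^{(i)}$.
\end{lemma}
\begin{proof}
We treat $B$; the argument for $B^{(i)}$ is identical. By Lemmas \ref{lem_col} and \ref{lem_local} and (\ref{dyadic}), with high probability
\begin{equation}\label{absG}
\max_j|G|_{jj}\le CL\log n,\qquad \Tr|G|\le Cn\log n/L .
\end{equation}
By interlacing, the same argument applies after deleting boundedly many columns and setting one row to zero.

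\emph{Step 1: the small entries of a row.} Let $\br$ be row $k$ of $X$, so that $pnB_{kk}=\br^\top G\br$. Let $J=\{j:x_{kj}^2>n^{1/q}\}$. Since $\PP(j\in J)\le n^{-1-c}$ and $B$ is bounded, we may assume $|J|\le K$ for a large constant $K$. Let $\br_0$ be the restriction of $\br$ to $J^c$. Let $G'$ be the resolvent with the columns $J$ deleted and row $k$ set to zero, and put $\mathfrak a=\br_0^\top|G'|\br_0$.

Given $J$, the entries of $\br_0$ are independent, symmetric and independent of $G'$. By the Khintchine--Kahane inequality, every $L^b$ norm of $\mathfrak a$ over the signs is at most $C_b\sum_{j\notin J}x_{kj}^2|G'|_{jj}$. Minkowski's inequality and (\ref{absG}) then give
\begin{equation}\label{amom}
\E\mathfrak a^q\le C(n\log n/L)^q .
\end{equation}
Bernstein's inequality gives $\mathfrak a\le n^{c'}(n/L+n^{1/q}L)$ with high probability, for any $c'>0$. For small $c'$ this is $\mathrm o(\sqrt{pn})$. The Sherman--Morrison formula
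\[
G^{(J)}\br_0=\frac{G'\br_0}{1+\br_0^\top G'\br_0/\sqrt{pn}}
\]
now shows that $|\br_0^\top G^{(J)}\br_0|\le2\mathfrak a$ and $\|G^{(J)}\br_0\|^2\le4\mathfrak a/y$. Consequently, the vector $\mathbf b=X^{(J)}G^{(J)}\br_0/\sqrt{pn}$ satisfies $|b_k|\le1$ and
\[
\|\mathbf b\|^2=n^{-1}\br_0^\top\overline{G^{(J)}}(I+\epsilon H^{(J)})G^{(J)}\br_0\le C\mathfrak a/(ny).
\]

\emph{Step 2: restoring the columns in $J$.} Block inversion gives
\[
\br^\top G\br=\br_0^\top G^{(J)}\br_0+\sum_{j,j'\in J}(x_{kj}-\bx_j^\top\mathbf b)G_{jj'}(x_{kj'}-\bx_{j'}^\top\mathbf b).
\]
Put $\zeta_j=\sum_{l\ne k}x_{lj}b_l$. Since $|G_{jj'}|^2\le|G|_{jj}|G|_{j'j'}$,
\[
|pnB_{kk}|\le2\mathfrak a+C\sum_{j\in J}|G|_{jj}(x_{kj}^2+|\zeta_j|^2).
\]
Given $\br$ and $X^{(J)}$, we have $\E|\zeta_j|^{2q}\le C\|\mathbf b\|^{2q}$. By (\ref{absG}) and $N\ge\log n$, the terms with $\zeta_j$ obey the bound in (\ref{amom}). Writing $\Lambda_j=\sum_k|x_{kj}|^{2q}$, we obtain
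\[
\sum_k\E|pnB_{kk}|^q\le\log^Cn\,\Big(p(n/L)^q+L^{q-1}\sum_j\E\Lambda_j|G|_{jj}\Big).
\]
As $L^2\le n$, we have $nL^{q-2}\le(n/L)^q$. It therefore remains to prove
\begin{equation}\label{Lambda}
\sum_j\E\Lambda_j|G|_{jj}\le pn\log^Cn/L .
\end{equation}

\emph{Step 3: proof of (\ref{Lambda}).} For $L=1$ this follows from (\ref{absG}) and $\E\Lambda_j\le Cp$. Let $L=s$, and choose $C_1$ with $C_1L\ge4\sup_{\mathbf D}|z|$.

Consider first the columns with $v_j\le C_1L$. The tail assumption gives $\E e^{-t(\xi^2-1)}\le\exp(Ct^{\beta/2})$ for $0<t\le1$. So, with high probability, $\sum_{l\ne k}(x_{lj}^2-1)\ge-p^{2/\beta}\log^2n$ for all $k,j$. Hence these columns satisfy $x_{kj}^2\le p^{1/q}$ for all $k$. Bernstein's inequality for the truncated variables gives $\Lambda_j\le p\log^2n$ with high probability. The bound on $\Tr|G|$ now controls their contribution.

Next let $v_j>C_1L$, and condition on the unordered values of $(x_{kj}^2)_k$, which determine $v_j$ and $\Lambda_j$. Given also the other columns, $|\bx_j^\top B^{(j)}\bx_j|$ has mean at most $a_j\|B^{(j)}\|_1$. It therefore exceeds $v_j/4$ with probability at most $C(v_j^{-1}+\epsilon)\log n/L\le C\log n/L^2$. If it does not, then $|G_{jj}|\le2/v_j$. If it does, we use $|G_{jj}|\le CL$. Thus
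\[
\E\Lambda_j|G_{jj}|\mathbf 1(v_j>C_1L)\le Cp\log n/L\quad\text{on }\mathbf D_0 .
\]
Sum over the heights in (\ref{dyadic}), using $|G_{jj}|\le1/y$ above $\mathbf D_0$. This proves (\ref{Lambda}).
\end{proof}

\subsection{Decomposition of the local statistic}

Let $E$ be deterministic with $E/L\to E_0$, let $\eta=\eta_0$ satisfy (\ref{range}), and put $f_\eta(x)=f((x-E)/\eta)$. Choose $\tau_0<\tau/2$ so small that $y_0\sqrt n\to0$. From now on $g_i$ and $\omega$ are evaluated at $\nu=\mu_*(z)$, and
\[
m_*=\E g,\qquad \mathfrak b=\E ag^2,\qquad \mathcal S=1-(1+\epsilon z)\mathfrak b=1-\partial_\nu\mathcal F .
\]
By Lemma \ref{lem_det}, $|\mathcal S|\asymp1$. Since $\mathcal F$ depends only on $\omega$, differentiating (\ref{omega}) gives $\mathcal S\omega'=(1-\epsilon\mu_*)^{-1}$. Therefore
\begin{equation}\label{kdef}
k(z,v):=\frac{\omega'(z)}{v-\omega(z)}=\frac g{\mathcal S}=\partial_z\log g+\partial_z\log(1-\epsilon\mu_*).
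\end{equation}
Define
\[
h(v)=\frac1\pi\int f_\eta(x)\im k(x,v)\,\dd x,\qquad \mathsf M(E,\eta)=\frac n\pi\int f_\eta(x)\im m_*(x)\,\dd x,
\]
and let $\mathcal A=\sum_i(h(v_i)-\E h(v_i))$. We have $|k|\le CL$ and $\im k=-\partial_x\arg(v-\omega)$ on the real axis, so
\begin{equation}\label{hbound}
|h|\le C\min\{1,L\eta\}.
\end{equation}
Finally, for a sufficiently small $c>0$, set
\[
\Upsilon=n^{-c}+\frac{L\eta}{1+L\eta}+\varpi\min\Big\{\frac{n\eta}L,\frac n{L^2}\Big\}.
\]

\begin{prop}\label{prop}
We can write $\Tr f_\eta(H)=\mathsf M+\mathcal A+T_0+\mathrm o_{\PP}(1)$, where $T_0=\mathrm O_{\PP}(1+\Upsilon)$. If $\Upsilon\to0$ and $\Var\mathcal A=\mathrm O(1)$, then for fixed real $\lambda,\lambda'$,
\[
\E e^{\ii\lambda T_0+\ii\lambda'\mathcal A}=e^{-\lambda^2\sv/2}\,\E e^{\ii\lambda'\mathcal A}+\mathrm o(1).
\]
\end{prop}
\begin{proof}
\emph{Step 1: integral representation.} Apply the Helffer--Sj\"ostrand formula to the extension $f_\eta(u)+\ii yf'_\eta(u)$, cut off between $|y|=\eta/2$ and $|y|=\eta$. This gives
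\[
f_\eta(x)=\int\frac{\dd\vartheta(z)}{x-z},\qquad |\dd\vartheta|\le\frac{C|y|}{\eta^2}\mathbf 1(|u-E|\le2\eta,\ |y|\le\eta)\,\dd u\,\dd y .
\]
In particular,
\begin{equation}\label{theta}
\int|y|^{-1-b}|\dd\vartheta|\le C_b\eta^{-b}\qquad(b<1).
\end{equation}
Functions are extended to $y<0$ by conjugation, and we write bounds only for $y>0$. By Green's formula, $h=\int k\,\dd\vartheta$ and $\mathsf M=n\int m_*\dd\vartheta$. Let $\vartheta_0$ be the restriction of $\vartheta$ to $|y|\ge4y_0$, and define the real random variable
\[
T_0=\int\Delta\,\dd\vartheta_0,\qquad \Delta(z)=\Tr G-nm_*-\mathcal S^{-1}\sum_i(g_i-m_*).
\]
On the omitted strip only imaginary parts contribute, and $y\im\Tr G$ increases with $y$. By Lemma \ref{lem_local}, the strip changes $\Tr f_\eta(H)$ and $\mathsf M$ by $\mathrm O(ny_0^2/(L\eta))=\mathrm o(1)$ with high probability. Since $\E|g|^2\le C$, it changes $\mathcal A$ by $\mathrm O(\sqrt n\,y_0^2/\eta)=\mathrm o(1)$ in $L^2$. This proves the decomposition.

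All estimates below are uniform for $|u-E|\le3\eta$ and $2y_0\le|y|\le2\eta$.

\emph{Step 2: expansion.} Put $\delta=\mu-\mu_*$ and $\delta^{(i)}=\mu^{(i)}-\mu_*$. By (\ref{schur}),
\[
G_{ii}=\frac{g_i}{1-t_i}=:g_i+g_it_i+\mathcal E_i,\qquad t_i=g_i(Z_i+R_i+a_i\delta^{(i)}).
\]
Sum over $i$ and use $n\delta=(1+\epsilon z)(\Tr G-nm_*)$. We obtain the exact identity
\begin{equation}\label{main}
\mathcal S\Delta=\sum_i\big[U_i+\mathcal E_i+\mathfrak b(\delta^{(i)}-\delta)\big],\qquad U_i=g_i^2(Z_i+R_i)+(a_ig_i^2-\mathfrak b)\delta^{(i)},
\end{equation}
in which $\E_iU_i=0$. We now fix $i=1$, drop this subscript, and write
\[
\sz=d|Z|,\qquad \sr=d(|R|+|\delta^{(1)}|),\qquad \Phi(x)=\min\{x,x^2\},\qquad \sigma^2=\sigma_y^2=\frac w{ny}.
\]
Then $\sigma\le n^{-c}$ and $c\sigma_\eta\le\sigma_y\le C\sigma_\eta(\eta/y)^{1/2}$. Also $|\mathfrak b|\le C/(Lw)\le Cd/w$, so
\begin{equation}\label{Ubound}
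w|g^2Z|\le C\sz,\qquad w|U-g^2Z|\le C\sr .
\end{equation}
Use Taylor's formula when $\sz$ and $\sr$ are small, and $|G_{11}|\le C/w$ otherwise. With high probability,
\begin{equation}\label{Ebound}
\begin{aligned}
w|\mathcal E|&\le C(\sz^2+\Phi(\sr)),\\
w|\mathcal E-g^3Z^2|&\le C\big(\min\{\sz^2,\sz^3\}+\sz\,\Phi(\sr)^{1/2}+\Phi(\sr)\big).
\end{aligned}
\end{equation}
Lemma \ref{lem_col} gives $\E\sz^{2q}\le C\sigma^2N^{1-q}$, and likewise
\begin{equation}\label{zmom}
\E\sz^2\le C\sigma^2,\qquad \E\sz^2\mathbf 1(\sz>N^{-1/4})\le N^{(q-1)/2}\E\sz^{2q}\le n^{-c}\sigma^2 .
\end{equation}
Lemmas \ref{lem_col} and \ref{lem_row} give $\E(d|R|)^q\le C\sigma^2N\varpi/(Lw)\le C\sigma^2\Upsilon$. Together with (\ref{dmom}) and $L|\delta-\delta^{(1)}|\le C/N$, this yields
\begin{equation}\label{rpre}
\E\Phi(\sr)\le C\sigma^2\big(\Upsilon+N\E|L\delta|^2\big).
\end{equation}

\emph{Step 3: the mean square of $\delta$.} By (\ref{main}), $L\delta$ is a bounded multiple of
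\[
\frac Ln\sum_i(g_i-m_*)+\frac Ln\sum_i\big[U_i+\mathcal E_i+\mathfrak b(\delta^{(i)}-\delta)\big].
\]
Multiply by $L\bar\delta$ and take expectations. The first sum has mean square at most $CL/(nw)\le C\Upsilon/N$. Since $\E_1U=0$, we may replace $\bar\delta$ by $\bar\delta-\bar\delta^{(1)}$ in the $U$ term. Lemmas \ref{lem_col} and \ref{lem_local} give $L\E|U|\le n^{-c}$, so this term is at most $Cn^{-c}/N$. For the last two terms, use $|L\delta|\le n^{-c}$, (\ref{Ebound}), (\ref{rpre}) and $L\sigma^2/w=1/N$. They contribute at most $Cn^{-c}((1+\Upsilon)/N+\E|L\delta|^2)$. Altogether $N\E|L\delta|^2\le C\Upsilon$, and hence
\begin{equation}\label{rmom}
\E\Phi(\sr)\le C\sigma^2\Upsilon .
\end{equation}

\emph{Step 4: the influence of one column.} Let $\ell=\log G_{11}-\log g$. We have $\Tr G-\Tr G^{(1)}=\partial_z\log G_{11}$. By (\ref{kdef}), $\Delta-\ell'$ is therefore independent of $\bx_1$, and so is $T_0-D$, where $D=\int\ell'\,\dd\vartheta_0$.

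Both $G_{11}$ and $g$ lie in the upper half-plane, so $\im\ell=-\arg(1-t)\in(-\pi,\pi)$. It follows that
\[
|\im\ell|\le C\min\{1,\sz+\sr\},\qquad |\im(\ell-gZ)|\le C(\Phi(\sz)+\min\{1,\sr\}).
\]
The derivative of an analytic function at $z$ is at most $C/y$ times the mean modulus of its imaginary part on the circle of radius $y/2$ about $z$. Minkowski's inequality, (\ref{theta}), (\ref{zmom}) and (\ref{rmom}) thus give
\begin{equation}\label{Dbound}
|D|\le C,\qquad y\|\ell'\|_{L^2}\le C\sigma(1+\Upsilon)^{1/2},\qquad \|D\|_{L^2}\le C\sigma_\eta(1+\Upsilon)^{1/2}.
\end{equation}
If $\Upsilon\to0$, then $\E|\im\ell|^4+\E|\im(\ell-gZ)|^2=\mathrm o(\sigma^2)$. With $D_Z=\int(gZ)'\dd\vartheta_0$, the same argument gives
\begin{equation}\label{Dfine}
\|D^2\|_{L^2}+\|D-D_Z\|_{L^2}=\mathrm o(\sigma_\eta).
\end{equation}

\emph{Step 5: the characteristic function.} Let $\mathsf e=\exp(\ii\lambda T_0+\ii\lambda'\mathcal A)$ and $\psi=\E\mathsf e$. Then $\partial_\lambda\psi=\ii\int\E[\mathsf e\Delta]\dd\vartheta_0$. The variable
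\[
\mathsf e_1=\mathsf e\exp\big(-\ii\lambda D-\ii\lambda'(h(v_1)-\E h(v_1))\big)
\]
is independent of $\bx_1$. By (\ref{main}),
\begin{equation}\label{stein}
y\mathcal S\,\E[\mathsf e\Delta]=ny\,\E[(\mathsf e-\mathsf e_1)U]+ny\,\E[\mathsf e\mathcal E]+ny\,\mathfrak b\,\E[\mathsf e(\delta^{(1)}-\delta)].
\end{equation}
We have $n(\delta-\delta^{(1)})=\epsilon+(1+\epsilon z)(\ell'+\partial_z\log g)$ and $\epsilon+|\partial_z\log g|\le C/w$. By (\ref{Dbound}), the last term in (\ref{stein}) is $\mathrm O(\Upsilon)$. For the other two terms, note that $ny/w=\sigma^{-2}$ and
\begin{equation}\label{cross}
\E|\mathsf e-\mathsf e_1|\sr\le2\E\Phi(\sr)+\|\mathsf e-\mathsf e_1\|_{L^2}(\E\Phi(\sr))^{1/2}.
\end{equation}
Take $\lambda'=0$ and $|\lambda|\le1$. Then $|\mathsf e-\mathsf e_1|\le|D|$, and (\ref{Ubound})--(\ref{Dbound}) and (\ref{cross}) bound (\ref{stein}) by $C(1+\Upsilon)$. Hence $|1-\psi|\le C|\lambda|(1+\Upsilon)$, which proves $T_0=\mathrm O_{\PP}(1+\Upsilon)$.

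Now assume that $\Upsilon\to0$ and $\Var\mathcal A=\mathrm O(1)$. Then $L\eta\to0$, $w\asymp1/L$, and $\Var h(v_1)=\mathrm O(1/n)=\mathrm o(\sigma_\eta^2)$. By (\ref{Dbound}) and (\ref{Dfine}), locally uniformly in $\lambda,\lambda'$,
\[
\|\mathsf e-\mathsf e_1\|_{L^2}=\mathrm O(\sigma_\eta),\qquad \|\mathsf e-\mathsf e_1-\ii\lambda\mathsf e_1D_Z\|_{L^2}=\mathrm o(\sigma_\eta).
\]
Splitting at $\sz=N^{-1/4}$ and using (\ref{zmom}), we see that $\E|\mathsf e-\mathsf e_1|\sz^2$ and $\E\min\{\sz^2,\sz^3\}$ are $\mathrm o(\sigma^2)$. By (\ref{Ubound}), (\ref{Ebound}), (\ref{rmom}) and (\ref{cross}), equation (\ref{stein}) becomes
\begin{equation}\label{stein2}
\mathcal S\,\E[\mathsf e\Delta(z)]=\ii\lambda\int\E[\mathsf e_1\partial_{z'}\mathcal C(z,z')]\,\dd\vartheta_0(z')+\E[\mathsf e_1\mathcal C(z,z)]+\mathrm o(1/y),
\end{equation}
where $\mathcal C(z,z')=n\E_1[g(z)^2Z(z)g(z')Z(z')]$.

\emph{Step 6: the covariance kernel.} We claim that, with an error measured in $L^1$,
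\begin{equation}\label{kernel}
\mathcal C(z,z')=-\frac{2\mathcal S(z)}{z-z'}\mathbf 1(yy'<0)+\mathrm o(|yy'|^{-1/2}).
\end{equation}
By symmetry and exchangeability,
\[
\mathcal C=2n\,\Theta\sum_{k\ne l}B^{(1)}_{kl}(z)B^{(1)}_{kl}(z'),\qquad \Theta=\E[x_{11}^2x_{21}^2g(z)^2g(z')],
\]
and $|\Theta|\le CL$ by (\ref{dmom}). Since $L|B^{(1)}_{kk}|\le1$, Lemma \ref{lem_row} shows that adding the terms $k=l$ costs $\mathrm O(n\varpi/L)=\mathrm o(1/\eta)$. We can then use (\ref{BB}).

Let $\mu_0=\mu_*(E)$ and $g_0=g(E)$. By Lemmas \ref{lem_det} and \ref{lem_local}, $\mu^{(1)}=\mu_0+\mathrm o(1/L)$ at all points of $\mathbf D_0$ within distance $\mathrm O(\eta)$ of $E$. If $yy'>0$, Cauchy's estimate bounds the difference quotient in (\ref{BB}) by $\mathrm o(1/L)/\max\{|y|,|y'|\}$, which proves (\ref{kernel}). If $y>0>y'$, the quotient is $(2\ii\im\mu_0+\mathrm o(1/L))/(z-z')$, and we need to evaluate $\Theta$.

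Since $L\eta\to0$, we have $g(z)=g_0(1+\mathrm o(1))$ and $g(z')=\bar g_0(1+\mathrm o(1))$. By (\ref{dmom}), the function $x\mapsto\E[g_0^2\bar g_0\mid x_{11}^2+x_{21}^2=x]$ is $\mathrm O(L)$, and its derivative is $\mathrm O(L^2/\sqrt{pn})=\mathrm o(L)$. Dominated convergence gives $\Theta=\E g_0^2\bar g_0+\mathrm o(L)$. Next,
\[
g_0-\bar g_0=2\ii a|g_0|^2\im\mu_0 ,
\]
so the imaginary part of $\mu_0=\mathcal F(E,\mu_0)$ gives $(1+\epsilon E)\E a|g_0|^2=1$. Using $|(a-1)g_0|=\mathrm o(d)$, we find
\[
2\ii\,\Theta\im\mu_0=\E g_0^2-\E|g_0|^2+\mathrm o(1)=-\mathcal S(z)+\mathrm o(1).
\]
This proves (\ref{kernel}) for $y>0>y'$. The remaining case follows by conjugation.

Differentiate (\ref{kernel}) in $z'$ by Cauchy's formula, insert it into (\ref{stein2}), and integrate using (\ref{theta}). This yields
\[
\partial_\lambda\psi=-\lambda\widetilde{\sv}\,\psi+\mathrm o(1),\qquad \widetilde{\sv}=-2\iint_{yy'<0}\frac{\dd\vartheta(z)\dd\vartheta(z')}{(z-z')^2}.
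\]
Write $f_\eta(x)=\int\hat f_\eta(t)e^{\ii tx}\dd t$. For $t>0$, the representation in Step 1 gives $\hat f_\eta(-t)=\ii\int_{y>0}e^{\ii tz}\dd\vartheta(z)$. Hence $\widetilde{\sv}=4\int_0^\infty t|\hat f_\eta(t)|^2\dd t$, which equals $\sv$ by Plancherel's theorem. Solving the differential equation from $\lambda=0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

\begin{lemma}\label{lem_var}
We have $V_n:=\Var\mathcal A\asymp\kappa\eta^4/(1+L\eta)^3$.
\end{lemma}
\begin{proof}
Recall that $\int f=0$ and $c_f:=\int xf(x)\dd x>0$.

Suppose first that $L$ is bounded. By Taylor's formula and Lemma \ref{lem_det}, $\eta^{-2}h$ converges uniformly, together with its derivative, to
\[
h_\infty(v)=\frac{c_f}\pi\lim_n\im\Big(\frac{\omega''(E)}{v-\omega(E)}+\frac{\omega'(E)^2}{(v-\omega(E))^2}\Big).
\]
As $|\omega'|\asymp\im\omega\asymp1$, this is a nonconstant bounded rational function with bounded derivative. If $\beta=\beta_1$, the limit law of $v$ has full support, so $V_n\asymp n\eta^4\asymp\kappa\eta^4$. If $\beta>\beta_1$, then
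\[
\eta^{-4}\Var h(v)\le C\E\min\{1,v^2\}\le C\int_0^1|1-\E e^{\ii tv}|\dd t\le Cs^{\beta/2}.
\]
For the reverse bound, choose a compact interval $I\subset(0,\infty)$ on which $|h_\infty-h_\infty(0)|\ge c$. With probability at least $cp(pn)^{-\beta/4}=cs^{\beta/2}$, exactly one $x_{k1}^2/\sqrt{pn}$ lies in the middle third of $I$ and the centered sum of the others is small. Thus $\PP(v\in I)\ge cs^{\beta/2}$, while $v\to0$ in probability. It follows that $V_n\asymp ns^{\beta/2}\eta^4=\kappa\eta^4$.

Now suppose that $L\to\infty$, and let $\|\cdot\|$ be the norm of $L^2(\dd v)$. Define $h_0$ in the same way as $h$, with $k$ replaced by $k_0(x,v)=(v-x+E-\omega(E))^{-1}$. Then $h_0$ is a translate of the Poisson integral of $f_\eta$ at height $\im\omega(E)\asymp1/L$. Since $\hat f$ has a simple zero at the origin,
\[
\|h_0\|^2\asymp\eta^2\int|\hat f(\eta t)|^2e^{-2|t|\im\omega(E)}\dd t\asymp\frac{\eta^4}{(\eta+1/L)^3}\gg\eta^4 .
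\]
By Lemma \ref{lem_det}, the $j$th derivative of $\omega(x)-x$ is $\mathrm O(L^{-1-j})$. Also $\|(v-\omega)^{-j}\|\asymp L^{j-1/2}$. On the support of $f_\eta$, we therefore have
\[
\|k-k_0\|+L^{-1}\|\partial_x(k-k_0)\|\le CL^{-1/2}(\eta+1/L).
\]
Use the first bound if $L\eta\ge1$, and the second together with $\int f=0$ otherwise. In both cases $\|h-h_0\|\le C\eta^2L^{-1/2}$. Moreover, $|h_0(v)|\le C\eta^2|v-E|^{-2}$ for $|v-E|\ge1$. Hence $\|h\|\sim\|h_0\|$, and all but a vanishing fraction of $\|h\|^2$ comes from $|v-E|\le1$.

The density of $v$ is $\mathrm O(1/L)$ everywhere and has order $1/L$ on this interval, whose probability tends to zero. So $\E h^2\asymp\|h_0\|^2/L$, and the Cauchy--Schwarz inequality gives $(\E h)^2=\mathrm o(\E h^2)$. The claim follows because $\kappa=nL^2$.
\end{proof}

We now prove the theorem. The variable $E=\gamma-\epsilon^{-1}$ is independent of $X$ and $Y$, and $E/L\to E_0$ in probability by Lemma \ref{lem_local}. After conditioning on $\gamma$ and passing to subsequences, we may assume that $E$ is deterministic and that $V_n$ has a limit in $[0,\infty]$. Choose $q$ so close to $\beta/2$ that $\varpi\le n^{\tau/2}p^{1-\beta/2}$. By (\ref{cond}) and Lemma \ref{lem_var},
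\[
\Upsilon\le n^{-c}+\frac{L\eta}{1+L\eta}+Cn^{-\tau/2}(1+V_n)^{1/2}.
\]

If $V_n\to\infty$, then $T_0=\mathrm o_{\PP}(\sqrt{V_n})$ by Proposition \ref{prop}. By (\ref{hbound}) and Lindeberg's theorem, $\mathcal A/\sqrt{V_n}\Rightarrow\mathcal N(0,1)$.

If $V_n$ is bounded, then $L\eta\to0$ because $\kappa/L^4\to\infty$. Hence $\Upsilon\to0$ and $\sup|h|\to0$, so $\mathcal A\Rightarrow\mathcal N(0,\lim V_n)$. By Proposition \ref{prop}, $T_0$ is asymptotically $\mathcal N(0,\sv)$ and independent of $\mathcal A$.

In both cases $(\TT_x-\mathsf M)/\sqrt{\sv+V_n}\Rightarrow\mathcal N(0,1)$. Given $\gamma$, $\TT_y$ is an independent copy of $\TT_x$. Subtracting the two proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

Here $L=s\ge c\sqrt n$. Fix $|u|\le CL$, and put $y_1=\log^3n/L$ and $g^0_i=(v_i-z)^{-1}$. Let $M<\infty$ be the supremum of $L\,\E\im G_{11}(u+\ii y)$ over $y\ge y_1$ and over the matrices formed from the first $n'\le n$ columns. For $y_1\le y\le L$, (\ref{dyadic}) gives $\E\|B^{(1)}\|_1\le C(1+M)\log n/L$. By (\ref{schur}), $G_{11}-g_1^0=G_{11}g_1^0\,\bx_1^\top B^{(1)}\bx_1$. Conditioning on $v_1$, whose density is at most $C/L$, we obtain
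\begin{equation}\label{pert}
\E|G_{11}-g_1^0|\le\frac1y\,\E[a_1|g_1^0|]\;\E\|B^{(1)}\|_1\le\frac{C(1+M)\log^2n}{L^2y}.
\end{equation}
Since $L\,\E\im g_1^0\le C$, it follows that $M\le C+C(1+M)/\log n$. Thus $M\le C$.

Taking $y\asymp L$ in (\ref{pert}) shows that the spectral distribution of $H/L$ converges to the stable law. As before, we may therefore take $E$ deterministic with $E/L\to E_0$. We claim that
\[
\E\Big|\Tr f_\eta(H)-\sum_if_\eta(v_i)\Big|\le Cn\log^3n/L^2 .
\]
If $\eta\le2y_1$, the expected number of eigenvalues and of $v_i$ in the window is at most $Cny_1/L$, which suffices. If $\eta>2y_1$, integrate against $\vartheta$. By (\ref{theta}) and (\ref{pert}), the region $|y|\ge y_1$ contributes at most $Cn\log^2n/L^2$. By the monotonicity used in Step 1 above, the strip contributes at most $Cny_1^2/(L\eta)$. This proves the claim.

Up to an error $\mathrm O_{\PP}(n\log^3n/L^2)$, the statistic $\TT$ is thus a sum of $n$ i.i.d.\ bounded symmetric variables. Each has variance of order $\eta/L$ and is nonzero with probability $\mathrm O(\eta/L)$. If $n\eta/L\to\infty$, the sum is asymptotically normal with variance of order $n\eta/L$. This proves the first assertion. If $\beta<\beta_0$, the error is $\mathrm o_{\PP}(1)$. Along a subsequence, either $n\eta/L\to\infty$ and $\TT$ is not tight, or $n\eta/L$ is bounded and the sum vanishes with probability bounded away from zero. Both alternatives contradict (\ref{clt}). \qed

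\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

Now $L=1$, $E_0=0$ and $\varrho$ is the semicircle law. By Corollary \ref{cor1}, $\eta=\mathrm o(\eta_*)$. Under the alternative, $\TT_y$ is the null statistic with center and bandwidth
\[
E'=\frac{E-\rho/\epsilon}{1+\rho}\to0,\qquad \eta'=\frac\eta{1+\rho}.
\]
Section \ref{pf1} therefore gives $\TT-[\mathsf M(E,\eta)-\mathsf M(E',\eta')]\Rightarrow\mathcal N(0,2\sv)$. We have
\[
\mathsf M(E,\eta)=\frac{n\eta}\pi\int f(x)\im m_*(E+\eta x)\,\dd x .
\]
Near zero, $\pi^{-1}\im m_*$ converges with all derivatives to the semicircle density, whose second derivative at zero is $-1/(4\pi)$. Since $\int f=0$,
\[
\partial_E\mathsf M=-n\eta^2\Big(\frac{c_f}{4\pi}+\mathrm o(1)\Big),\qquad \eta\,\partial_\eta\mathsf M=\mathrm O(n\eta^2).
\]
Hence $|\mathsf M(E,\eta)-\mathsf M(E',\eta')|\asymp n\eta^2|\rho|/\epsilon=|\rho|\eta^2\sqrt{np}$, which proves the first assertion. The second follows from $\eta_*^2\sqrt{np}=(np)^{\beta/8}$. To attain the boundary, let $\eta/\eta_*$ tend to zero sufficiently slowly. \qed

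\end{document}
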